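# A Nearly Linear Lower Bound for Submodular Covering with Approximately Bounded Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiyama gave a $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$-approximation algorithm for minimizing a non-negative submodular function under covering type linear constraints. Here $\Delta_1\ge\Delta_2$ are the two largest support sizes of the constraints, and the dependency $\Pi$ is the size of a largest connected component of the function. We ask how far the term $1+\Pi$ can be reduced if the guarantee must tolerate a perturbation. The input is an exact oracle for a submodular function on $n$ elements. This function lies within a factor $1+\varepsilon\le2$ of a function of dependency at most $\Pi$, whose components are not given. We show that Kamiyama's ratio is still attainable up to the factor $1+\varepsilon$. Our main result is that, for $n\ge\Pi^2$, every randomized algorithm making at most $Q$ queries, where $Q\ge n$, has ratio $\Omega(\varepsilon^2(1+\varepsilon)^{\log^*Q}\,\Pi/\log Q)$, even for one cardinality constraint. We also give a nearly matching randomized polynomial-time algorithm. For fixed $\varepsilon>0$ and $n$ polynomial in $\Pi$, it follows that the ratio $\Delta_2+O(\Pi/(\log\Pi)^{1-\gamma})$ is attainable for every fixed $\gamma>0$, whereas $\Delta_2+O(\Pi/\log\Pi)$ is not.

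**Keywords** Submodular function minimization · Covering constraints · Query lower bound

## 1 Introduction

A real-valued function $\rho$ on the subsets of an $n$-element set $N$ is *submodular* when

$$\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y)$$

for all $X,Y\subseteq N$. With an evaluation oracle, such a function can be minimized in polynomial time [6].

Constraints make the problem much harder. Goel, Karande, Tripathi, and Wang [5] and Iwata and Nagano [8] proved oracle lower bounds for several covering constraints. Svitkina and Fleischer [15] showed that one constraint $|X|\ge b$ already rules out the ratio $o(\sqrt{n/\log n})$. For covering type linear constraints with support sizes $\Delta_1\ge\Delta_2\ge\cdots$, Koufogiannakis and Young [12] obtained the ratio $\Delta_1$. Kamiyama [10] improved it to

$$\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\},\tag{1}$$

where $\Pi$ is the *dependency* of $\rho$, i.e., the size of its largest connected component.

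The term $\Delta_2$ leaves little room. Even with linear costs, beating the factor $k$ for vertex cover in $k$-uniform hypergraphs by a constant is NP-hard for $k=2$ [14] and for fixed $k\ge4$ [11]. We therefore study the term $1+\Pi$.

In [10], small dependency is interpreted as closeness to a linear function. However, an arbitrarily small perturbation can raise the dependency to $n$. It is thus natural to ask for a guarantee that holds for every submodular function within a factor $1+\varepsilon$ of a function of dependency at most $\Pi$, where $0\le\varepsilon\le1$. The ratio (1) passes this test, since $1+\varepsilon$ times (1) is attainable without knowing the components (Appendix A).

We prove that this guarantee can be improved only slightly. If $n\ge\Pi^2$ and $Q\ge n$, then every randomized algorithm making at most $Q$ queries has ratio

$$\Omega\Big(\varepsilon^2(1+\varepsilon)^{\log^*Q}\,\frac{\Pi}{\log Q}\Big),\tag{2}$$

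even for monotone functions and one cardinality constraint (Theorem 1). No complexity assumption is needed. Conversely, for every fixed $\gamma>0$, a randomized polynomial-time algorithm that is given $\Pi$ and $\varepsilon$ attains

$$\Delta_2+O\Big((\log n)^{\gamma\varepsilon}\Big(\sqrt\Pi+\frac{\varepsilon^2\Pi}{\log n}\Big)\Big)\tag{3}$$

(Theorem 2). For one constraint, $n\ge\Pi^2$, and randomized polynomial time, we obtain the following picture.

- If $\varepsilon>0$ is fixed and $n$ is polynomial in $\Pi$, then the term $1+\Pi$ can be divided by $(\log\Pi)^{1-\gamma}$, but not by $\log\Pi$.
- If $\Pi^{-1/4}\sqrt{\log n}\le\varepsilon\le1/\log\log n$, then the optimal ratio is $\Theta(\varepsilon^2\Pi/\log n)$.
- The optimal *value* can always be estimated within a factor $O(\sqrt\Pi)$ (Theorem 3). For fixed $\varepsilon>0$ and $n=\Pi^2$, the best ratio for finding a solution is nearly the square of this bound.

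The bound (2) says nothing when $\varepsilon=0$. In that case (3) is $\Delta_2+O(\sqrt\Pi)$, and [15], applied with $n=\Pi$, gives the lower bound $\Omega(\sqrt{\Pi/\log\Pi})$. For fixed $\varepsilon>0$, we do not close the gap between the factors $(1+\varepsilon)^{\log^*n}$ and $(\log n)^{\gamma\varepsilon}$.

The closest earlier work is [15], from which we take two ideas. The first is the truncated partition matroid with a hidden partition, used there for load balancing. One suitably tuned function of this kind yields (2) without the factor $(1+\varepsilon)^{\log^*Q}$. We add up about $\log^*Q$ of them at different scales, so that the hardness accumulates but the perturbation does not. The second idea is to repeat random sampling and submodular function minimization until an inverse-polynomially rare sample occurs. We use such a sample to isolate one unknown component.

Other notions of closeness have also been studied. Iyer, Jegelka, and Bilmes [9] measured the distance from a linear function by curvature. Bogdanov and Wang [2] studied the learning of variable partitions under average-case distances.

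## 2 Preliminaries

We write $\log$ for the logarithm to base $2$. The number of applications of $\log$ needed to bring $x$ down to at most $1$ is denoted by $\log^*x$. For a vector $v\in\mathbb R^N$ and $X\subseteq N$, let $v(X):=\sum_{j\in X}v(j)$.

Let $|N|=n\ge2$ and $m\ge2$, and let $\rho$ be a non-negative submodular function on $N$ with $\rho(\emptyset)=0$. Such a function satisfies $\rho(X\cup Y)\le\rho(X)+\rho(Y)$. For non-negative coefficients $a(i,j)$ and $b(i)$, the problem SCIP of [10] is

$$\begin{array}{ll}\text{Minimize}&\rho(X)\\ \text{subject to}&\displaystyle\sum_{j\in X}a(i,j)\ge b(i)\quad(i=1,\dots,m)\\ &X\subseteq N.\end{array}$$

We assume that $N$ is feasible, and we denote the optimal value by $\mathsf{OPT}$. Constraint $i$ has $\Delta_i$ non-zero coefficients, where $\Delta_1\ge\cdots\ge\Delta_m$. An instance with one constraint is included by adding the constraint $0\ge0$. The function $\rho$ is accessed through an exact evaluation oracle. In statements about running time, all data and oracle values are rationals of polynomial size.

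Let $\Pi\in\{1,\dots,n\}$ and $0\le\varepsilon\le1$. We call $\rho$ *$(\Pi,\varepsilon)$-decomposable* if $N$ has a partition into non-empty *blocks* $I_1,\dots,I_\delta$ of size at most $\Pi$ such that

$$\sum_{q=1}^{\delta}\rho(X\cap I_q)\le(1+\varepsilon)\rho(X)\qquad(X\subseteq N).\tag{4}$$

The left-hand side is always at least $\rho(X)$. Hence $\rho$ is $(\Pi,0)$-decomposable exactly when its dependency is at most $\Pi$.

In general, $\rho$ is $(\Pi,\varepsilon)$-decomposable exactly when $\rho\le\rho_0\le(1+\varepsilon)\rho$ for some submodular function $\rho_0$ of dependency at most $\Pi$. In one direction, take the left-hand side of (4) as $\rho_0$. In the other, take the components of $\rho_0$ as blocks. An algorithm may be given $\Pi$ and $\varepsilon$, but it is not given the blocks.

We use the Chernoff bound in the following form [7]. If $Z$ is binomial or hypergeometric, $\mathbb E Z\le t$, and $0<t\le u$, then

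$$\Pr[Z\ge u]\le e^{-t}(et/u)^u.\tag{5}$$

For $u=(1+\eta)t$ with $0<\eta\le1$, the right-hand side is at most $e^{-\eta^2t/3}$.

Our algorithms handle the constraints $2,\dots,m$ through the following consequence of [10].

**Lemma 1** *In polynomial time, we can find a set $S$ satisfying the constraints $2,\dots,m$ and a non-negative vector $z\in\mathbb R^N$ with the following properties.*

1. *$z(X)\le\rho(X)$ for every $X\subseteq N$, and $z(S)=\rho(S)$.*
2. *$z(N)\le\Delta_2\,z(R)$ for every feasible set $R$.*

*In particular, $\rho(S)\le\Delta_2\cdot\mathsf{OPT}$.*

*Proof* The primal-dual algorithm of [10] processes the constraints in the order $m,m-1,\dots,1$. Stop it after constraint $2$, and let $S$ and $z$ be its current set and vector. By its definition and [10, Lemma 2], $S$ satisfies the processed constraints and property 1 holds.

The vector $z$ is a non-negative combination of vectors $g$ of the following form. For some $i\ge2$ and $A\subseteq N$ with $\bar b:=b(i)-\sum_{j\in A}a(i,j)>0$, we have $g(j)=\min\{a(i,j),\bar b\}$ outside $A$ and $g(j)=0$ on $A$. Each such vector satisfies $g(N)\le\Delta_2\bar b$. It also satisfies $g(R)\ge\bar b$ for every feasible $R$ [10, Theorem 1]. Property 2 follows. □

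## 3 Lower Bound

Fix $0<\varepsilon\le1$ and integers $\Pi\ge1$, $n\ge\Pi^2$, and $Q\ge\max\{n,8\}$. Put $\delta:=\lfloor n/\Pi\rfloor\ge\Pi$. We construct an instance on a set $N$ of $\delta\Pi$ elements. Dummy elements that affect neither the cost nor the constraint bring the size up to $n$.

The only constraint is $|X|\ge\Pi$. Let $I_1,\dots,I_\delta$ be a uniformly random partition of $N$ into blocks of size $\Pi$. For $X\subseteq N$ and $0<t\le u$, define

$$y_X(u):=\frac1\delta\sum_{q=1}^{\delta}\min\{|X\cap I_q|,u\},\qquad f_{t,u}(X):=\delta\cdot\min\{y_X(u),t\}.$$

The function $f_{t,u}$ is a truncation of a monotone submodular function, so it is monotone and submodular.

We next choose the scales. Let $L$ be the power of two with $5\log Q\le L<10\log Q$. Define

$$s_0:=1,\qquad s_{i+1}:=4s_i2^{s_i},$$

and let $\ell$ be the largest index with $s_\ell\le L$. Since $s_1=8\le L$ and $s_i\ge8^i$, we have $1\le\ell<L$. Every $s_i$ is a power of two, so $t_i:=L/s_i$ is a positive integer for $0\le i\le\ell$. Put

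$$T:=\lceil12L/\varepsilon^2\rceil,\qquad r:=(1+\varepsilon/2)T,\qquad w_i:=\varepsilon(1+\varepsilon)^{i-1}.$$

Our cost function is

$$\rho:=f_{T,r}+\sum_{i=1}^{\ell}w_i\,f_{t_i,t_{i-1}}.\tag{6}$$

Taken alone, a summand $f_{t_i,t_{i-1}}$ can violate (4) by a very large factor. The weights are chosen so that this violation is absorbed by the preceding summand.

**Lemma 2** *For every choice of the blocks, $\rho$ satisfies (4).*

*Proof* Fix $X$ and write $y:=y_X$. The function $y$ is non-decreasing, and $y(u)\le u$. Thus, for $t\le u$,

$$\sum_q f_{t,u}(X\cap I_q)\le\delta\,y(u),\qquad f_{t,u}(X)\ge\delta\,y(t).$$

Since $w_1=\varepsilon$ and $w_{i+1}=(1+\varepsilon)w_i$, we obtain

$$\begin{aligned}\frac1\delta\sum_q\rho(X\cap I_q)&\le y(r)+\varepsilon y(t_0)+(1+\varepsilon)\sum_{i=1}^{\ell-1}w_i\,y(t_i),\\ \frac1\delta\rho(X)&\ge\min\{y(r),T\}+\sum_{i=1}^{\ell}w_i\,y(t_i).\end{aligned}$$

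It remains to show that $y(r)+\varepsilon y(t_0)\le(1+\varepsilon)\min\{y(r),T\}$. We have $t_0=L\le T/2\le r$. Hence the left-hand side is at most $(1+\varepsilon)y(r)$. It is also at most $r+\varepsilon T/2=(1+\varepsilon)T$. □

We compare $\rho$ with the following function, which does not depend on the blocks:

$$\rho^\circ(X):=\min\{|X|,\delta T\}+\sum_{i=1}^{\ell}w_i\min\{|X|,\delta t_i\}.$$

**Lemma 3** *For every fixed $X\subseteq N$, we have $\Pr[\rho(X)\ne\rho^\circ(X)]\le L/Q^4$.*

*Proof* Consider a summand $f_{t,u}$ of (6). Fix $X'\subseteq X$ of size $\min\{|X|,\delta t\}$, independently of the blocks. If every block contains at most $u$ elements of $X'$, then

$$|X'|=f_{t,u}(X')\le f_{t,u}(X)\le\min\{|X|,\delta t\}=|X'|.$$

In this case, the summand agrees on $X$ with the corresponding summand of $\rho^\circ$.

Each $|X'\cap I_q|$ is hypergeometric with mean at most $t$. If $(t,u)=(T,r)$, then by (5) it exceeds $u$ with probability at most $e^{-\varepsilon^2T/12}\le2^{-L}$. If $(t,u)=(t_i,t_{i-1})$, then $t/u=2^{-s_{i-1}}/4$, and this probability is at most

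$$(et/u)^u\le2^{-s_{i-1}t_{i-1}}=2^{-L}.$$

There are $\ell+1\le L$ summands and $\delta\le Q$ blocks, and $2^{-L}\le Q^{-5}$. A union bound proves the lemma. □

**Lemma 4** *For every choice of the blocks and every $X$ with $|X|\ge\Pi$,*

$$\rho^\circ(X)\ge2^{-14}\,\varepsilon^2(1+\varepsilon)^{\log^*Q}\,\frac{\Pi}{\log Q}\cdot\mathsf{OPT}.$$

*Proof* Since $\delta\ge\Pi$ and $T,t_i\ge1$,

$$\rho^\circ(X)\ge\Big(1+\sum_{i=1}^{\ell}w_i\Big)\Pi=(1+\varepsilon)^\ell\,\Pi.$$

The block $I_1$ is feasible. Using $w_i\le2^{i-1}$ and $t_{i-1}\le L/8^{i-1}$, we get

$$\mathsf{OPT}\le r+\sum_{i=1}^{\ell}w_it_{i-1}\le\frac32T+\frac43L\le2T\le\frac{260\log Q}{\varepsilon^2}.$$

It remains to estimate $\ell$. We have $6s_{i+1}=24s_i2^{s_i}\le2^{6s_i}$ and $\log^*6=3$. By induction, $\log^*(6s_i)\le i+3$. Since $\log Q\le L<s_{\ell+1}$, it follows that $\log^*Q\le\ell+5$. Thus $(1+\varepsilon)^\ell\ge(1+\varepsilon)^{\log^*Q}/32$. The lemma follows from $32\cdot260\le2^{14}$. □

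**Theorem 1** *Let $0<\varepsilon\le1$, $n\ge\Pi^2$, and $Q\ge\max\{n,8\}$. For every randomized algorithm making at most $Q$ oracle queries, there is an instance of* SCIP *on $n$ elements with the following properties. It has one constraint, with coefficients in $\{0,1\}$, and its cost function is monotone, submodular, and $(\Pi,\varepsilon)$-decomposable. With probability at least $3/4$, the output is infeasible or has cost at least*

$$2^{-14}\,\varepsilon^2(1+\varepsilon)^{\log^*Q}\,\frac{\Pi}{\log Q}\cdot\mathsf{OPT}.$$

*Proof* By Lemma 2, every function (6) belongs to the stated class. Fix the random bits of the algorithm, and answer its queries according to $\rho^\circ$. Stop this run if it attempts more than $Q$ queries. The queries and the output, if there is one, form at most $Q+1$ sets that do not depend on the blocks.

By Lemma 3, the functions $\rho$ and $\rho^\circ$ agree on all these sets, except with probability at most

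$$(Q+1)L/Q^4\le20\log Q/Q^3\le1/4.$$

When they agree, the algorithm has the same run on $\rho$, and its output $X$ satisfies $\rho(X)=\rho^\circ(X)$. If $X$ is feasible, then Lemma 4 applies. Averaging over the random bits and then fixing a suitable partition gives the instance. □

Taking $n=\Pi^2$ and $Q$ polynomial in $n$ shows that, for fixed $\varepsilon>0$, no polynomial-time algorithm has ratio $\Delta_2+O(\Pi/\log\Pi)$.

## 4 Algorithm

We now show that Theorem 1 is nearly tight. In this section and the next, $\rho$ is an arbitrary $(\Pi,\varepsilon)$-decomposable function. Fix $\gamma>0$. It suffices to treat $\gamma\le1$. We make four reductions.

First, we may assume that $\rho$ is monotone. The function $\rho'(X):=\min_{Y\supseteq X}\rho(Y)$ is monotone and submodular, and it can be evaluated by submodular function minimization. If $Y$ attains this minimum, then

$$\sum_q\rho'(X\cap I_q)\le\sum_q\rho(Y\cap I_q)\le(1+\varepsilon)\rho'(X),$$

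so $\rho'$ satisfies (4). Supersets of feasible sets are feasible. Hence the optimal value is unchanged, and a solution for $\rho'$ yields a solution for $\rho$ of the same cost.

Second, it suffices to satisfy constraint $1$, because adding the set $S$ of Lemma 1 costs at most $\Delta_2\cdot\mathsf{OPT}$. We write this constraint as $a(X)\ge b$. Let $\mathsf{OPT}_1\le\mathsf{OPT}$ be the optimal value under this constraint alone.

Third, we discard the elements with $a(j)=0$. We take the elements with $\rho(\{j\})=0$ at no cost, and reduce $b$ accordingly. Thus we may assume that $b>0$, and that $a(V),\rho(V)>0$ for every non-empty $V$. The letter $n$ still denotes the original number of elements.

Fourth, if $\varepsilon<1/n$, we replace $\varepsilon$ by $1/n$. This changes only the hidden constant in (3).

The *density* of a non-empty set $V$ is $a(V)/\rho(V)$. Let $D(X)$ be the largest density of a non-empty subset of $X$, with $D(\emptyset):=0$. A subset attaining $D(X)$ can be found in polynomial time [13]. This is the ratio problem that determines the step length in [10].

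Our main subroutine finds a small set of high density by sampling at several rates. Define

$$K:=\lceil e^{2/\gamma}\rceil,\qquad\lambda:=\lceil\log4n\rceil,\qquad P:=\max\{\Pi,2\lambda\},\qquad k:=\lceil\sqrt\Pi\,\rceil.$$

Let $h\ge1$ be the largest integer with $h\le1/\varepsilon$ and $h^2\lambda\le P/2$. Let $u$ be the least integer with $K^u\ge\lambda$, and put $J:=h+u$. Denote by $\tau_0>\tau_1>\cdots>\tau_J$ the sequence

$$h^2,\ (h-1)^2,\ \dots,\ 1,\ 2^{-1},\ 2^{-K},\ 2^{-K^2},\ \dots,\ 2^{-K^u},$$

and define $p_i:=\tau_i\lambda/P\le1/2$. A *$p$-sample* of a set contains each of its elements independently with probability $p$.

**Algorithm 1** (input: a non-empty set $U$)

1. Let $\mathcal W$ consist of the singletons of $U$.
2. For each $i=1,\dots,J$, repeat the following $\lceil2\lambda e^{19K\lambda}\rceil$ times.
   - Draw a $p_i$-sample $X$ of $U$.
   - If $X\ne\emptyset$, find a densest subset $V$ of $X$. Add to $\mathcal W$ the set of the $\min\{k,|V|\}$ elements of $V$ with the largest values $a(j)$.
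3. Output a member of $\mathcal W$ of maximum density.

The next lemma supplies the sets to which we apply Algorithm 1. For a number $c$, define $N_c:=\{j\mid\rho(\{j\})\le c\}$.

**Lemma 5** *Assume that $a(N_c)\ge b$. In polynomial time, we can find $A\subseteq B\subseteq N_c$ and $\mu\in[0,1]$ such that $(1-\mu)a(A)+\mu a(B)\ge b$ and*

$$v_c:=(1-\mu)\rho(A)+\mu\rho(B)\le\min\{\rho(R)\mid R\subseteq N_c,\ a(R)\ge b\}.$$

*Proof* Minimize the Lovász extension of $\rho$ over the vectors $x\in[0,1]^{N_c}$ with $\sum_ja(j)x(j)\ge b$. This relaxation is solvable in polynomial time [6]. An optimal $x$ is a convex combination of the characteristic vectors of its level sets, which form a chain. Its objective value is the same combination of their costs.

Now minimize the average cost over all convex combinations of this chain whose average $a$-value is at least $b$. Apart from non-negativity, this linear program has two constraints. Hence a basic optimal solution uses at most two sets. □

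**Algorithm 2**

1. For each $c\in\{\rho(\{j\})\mid j\in N\}$ with $a(N_c)\ge b$, do the following.
   - Compute $A$, $B$, and $\mu$ by Lemma 5.
   - Set $Z_c:=B$ if $\mu\ge1/2$, and $Z_c:=A$ otherwise.
   - While $a(Z_c)<b$, run Algorithm 1 on $U:=B\setminus Z_c$ and add its output to $Z_c$.
2. Output a set $Z_c$ of minimum cost.

We have $a(B)\ge b$, and Algorithm 1 returns a non-empty subset of $U$. Thus each while loop ends after at most $n$ calls, with a set satisfying the constraint. Since $e^{19K\lambda}=n^{O(K)}$, the running time is polynomial for fixed $\gamma$.

## 5 Analysis

Define $D_0(X):=\max_qD(X\cap I_q)$. For $V\subseteq X$, we have $a(V)\le D_0(X)\sum_q\rho(V\cap I_q)$. Hence (4) gives

$$D(X)\le(1+\varepsilon)D_0(X).\tag{7}$$

We first show that a block that is slightly denser than all the others dominates every densest subset.

**Lemma 6** *Assume that $X\cap I_q\ne\emptyset$, and that $D(X\cap I_q)\ge(1+2\varepsilon)D(X\cap I_{q'})$ for all $q'\ne q$. Then every densest subset $V$ of $X$ satisfies $a(V\cap I_q)\ge a(V)/2$.*

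*Proof* Put $\theta:=D(X\cap I_q)$. Then $\theta\rho(V)\le a(V)$ and $\theta\rho(V\cap I_q)\ge a(V\cap I_q)$. For $q'\ne q$, we have $\theta\rho(V\cap I_{q'})\ge(1+2\varepsilon)a(V\cap I_{q'})$. By (4),

$$(1+\varepsilon)a(V)\ge\theta\sum_{q'=1}^{\delta}\rho(V\cap I_{q'})\ge(1+2\varepsilon)a(V)-2\varepsilon\,a(V\cap I_q).$$

Rearranging and dividing by $2\varepsilon>0$ proves the lemma. □

The next lemma explains the choice of the rates. It shows that one block can behave as if it had been sampled at the preceding, higher rate.

**Lemma 7** *Let $|I|\le\Pi$, and let $\mathcal E$ be a family of subsets of $I$. Denote by $\pi_i$ the probability that a $p_i$-sample of $I$ belongs to $\mathcal E$. Then $\pi_i\ge e^{-18K\lambda}\pi_{i-1}^K$ for $1\le i\le J$.*

*Proof* Write $p,p',\tau,\tau'$ for $p_{i-1},p_i,\tau_{i-1},\tau_i$. Let $\phi(Y)$ be the probability of $Y\subseteq I$ at rate $p$, divided by its probability at rate $p'$. For $\kappa>1$, Hölder's inequality gives

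$$\pi_{i-1}^{\kappa}=\big(\mathbb E_{p'}[\mathbf 1_{\mathcal E}\,\phi]\big)^{\kappa}\le\pi_i\big(\mathbb E_{p'}[\phi^{\kappa/(\kappa-1)}]\big)^{\kappa-1}.$$

Suppose that $\tau'\ge1/2$. Then $(\tau-\tau')^2/\tau'\le9$. We take $\kappa=2$ and compute

$$\mathbb E_{p'}[\phi^2]=\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)^{|I|}\le\exp\Big(\frac{2\lambda(\tau-\tau')^2}{\tau'}\Big)\le e^{18\lambda}.$$

Since $K\ge2$, the claim follows.

Otherwise $\tau'=\tau^K$, so $(p/p')^{1/(K-1)}=1/\tau$. We take $\kappa=K$. Since $1-p\le1-p'$ and $p/\tau=\lambda/P$,

$$\mathbb E_{p'}[\phi^{K/(K-1)}]=\mathbb E_p[\phi^{1/(K-1)}]\le(1+p/\tau)^{|I|}\le e^{\lambda}.$$

The claim follows in this case too. □

Define

$$\Lambda:=(1+2\varepsilon)^J,\qquad\beta:=8\Lambda\max\{1/p_0,\,6\sqrt\Pi\}.$$

**Lemma 8** *With probability at least $1-1/(4n)$, the output of Algorithm 1 has density at least $\sigma/\beta$, where $\sigma:=a(U)/\rho(U)$.*

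*Proof* If some $j\in U$ has $a(j)\ge p_0a(U)/8$, then by monotonicity $\{j\}$ has density at least $p_0\sigma/8\ge\sigma/\beta$. Assume from now on that there is no such element.

Let $X_i$ be a $p_i$-sample of $U$. Let $g_i$ be the largest number with $\Pr[D_0(X_i)\ge g_i]\ge1/2$. It exists because $D_0$ takes finitely many values, and its maximality gives

$$\Pr[D_0(X_i)\le g_i]\ge1/2.\tag{8}$$

The variable $a(X_0)$ has mean $p_0a(U)$ and variance at most $(p_0a(U))^2/8$. By Chebyshev's inequality, $a(X_0)\ge p_0a(U)/2$ with probability at least $1/2$. Monotonicity and (7) then give $g_0\ge p_0\sigma/4$. On the other hand, $p_J\le2^{-\lambda}\le1/(4n)$. Thus $X_J$ is empty with probability at least $3/4$, and $g_J=0$.

Let $i\ge1$ be the least index with $g_{i-1}\ge(1+2\varepsilon)g_i$. By its minimality,

$$g_{i-1}\ge g_0/\Lambda\ge p_0\sigma/(4\Lambda)>0.\tag{9}$$

Put $k_0:=\min\{\Pi,6h^2\lambda\}$. If $P=\Pi$, then $p_0\Pi=h^2\lambda$. Otherwise $P=2\lambda$, $h=1$, and $p_0=1/2$. In both cases,

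$$k_0\le6p_0\Pi.\tag{10}$$

For each $q$, the variable $|X_{i-1}\cap I_q|$ is at most $\Pi$ and has mean at most $h^2\lambda$. By (5), it exceeds $k_0$ with probability at most $2^{-\lambda}\le1/(4n)$. Define

$$\mathcal E_q:=\{Y\subseteq U\cap I_q\mid|Y|\le k_0,\ D(Y)\ge g_{i-1}\}.$$

There are at most $n$ blocks. Hence, with probability at least $1/2-1/4$, some $q$ satisfies $X_{i-1}\cap I_q\in\mathcal E_q$. We can therefore fix $q$ such that this event has probability at least $1/(4n)\ge2^{-\lambda}$. Lemma 7 gives

$$\Pr[X_i\cap I_q\in\mathcal E_q]\ge e^{-19K\lambda}.$$

Consider also the event that $D(X_i\cap I_{q'})\le g_i$ for all $q'\ne q$. It is independent of $X_i\cap I_q$, and by (8) it has probability at least $1/2$. Thus both events occur with probability at least $e^{-19K\lambda}/2$. Algorithm 1 draws such a sample $X$, except with probability at most $e^{-\lambda}\le1/(4n)$.

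Let $V$ be the densest subset found for $X$, and let $W$ be the set added to $\mathcal W$. The density of $V$ is at least $g_{i-1}$, and Lemma 6 gives $a(V\cap I_q)\ge a(V)/2$. Since $|V\cap I_q|\le k_0$, the choice of $W$ implies

$$a(W)\ge\min\{1,k/k_0\}\cdot a(V)/2.$$

We also have $\rho(W)\le\rho(V)$. By (9) and (10), the density of $W$ is at least

$$\frac12\min\Big\{1,\frac1{6p_0\sqrt\Pi}\Big\}\cdot\frac{p_0\sigma}{4\Lambda}=\frac\sigma\beta.\qquad\square$$

**Lemma 9** *Fix a value $c$ in Algorithm 2, and let $\beta'\ge1$. Assume that every set $W\subseteq U$ added in the while loop has at most $k$ elements and density at least $a(U)/(\beta'\rho(U))$. Then the final set satisfies $\rho(Z_c)\le(1+2\beta')v_c+kc$.*

*Proof* If $\mu\ge1/2$, then $\rho(Z_c)=\rho(B)\le2v_c$. Assume that $\mu<1/2$, and put $w:=a(B\setminus A)$.

Just before a set $W$ is added, we have $a(Z_c)<b\le a(A)+\mu w$. Hence $a(U)\ge w/2>0$, and

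$$\rho(W)\le2\beta'a(W)\rho(B)/w.$$

The added sets other than the last have total $a$-value at most $\mu w$. Their total cost is therefore at most $2\beta'\mu\rho(B)\le2\beta'v_c$. The last set lies in $N_c$, so it costs at most $kc$. Finally, $\rho(A)\le v_c$ by monotonicity. Adding these bounds proves the lemma. □

**Theorem 2** *For every fixed $\gamma>0$, there is a randomized polynomial-time algorithm with the following property. Given $\Pi$, $\varepsilon\in[0,1]$, and an instance of* SCIP *with a $(\Pi,\varepsilon)$-decomposable cost function, it outputs a feasible set. With probability at least $3/4$, the cost of this set is at most*

$$\Big(\Delta_2+O\Big((\log n)^{\gamma\varepsilon}\Big(\sqrt\Pi+\frac{\varepsilon^2\Pi}{\log n}\Big)\Big)\Big)\cdot\mathsf{OPT}.$$

*Proof* Let $R$ attain $\mathsf{OPT}_1$, and consider $c:=\max_{j\in R}\rho(\{j\})$. Then $R\subseteq N_c$, and both $c$ and $v_c$ are at most $\mathsf{OPT}_1$. For this $c$, Algorithm 1 is called at most $n$ times. By Lemmas 8 and 9, with probability at least $3/4$,

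$$\rho(Z_c)\le(1+2\beta+k)\,\mathsf{OPT}_1.$$

It remains to bound $\beta$. Since $h\le1/\varepsilon$ and $u\le1+\ln\lambda/\ln K$,

$$\Lambda\le e^{2\varepsilon(h+u)}\le e^4\lambda^{\gamma\varepsilon}=O((\log n)^{\gamma\varepsilon}).$$

If $P=2\lambda$, then $p_0=1/2$. Otherwise $P=\Pi$, and the maximality of $h$ implies that $2h>1/\varepsilon$ or $4h^2\lambda>\Pi/2$. In all cases,

$$1/p_0\le\max\{8,\,4\varepsilon^2\Pi/\lambda\}.$$

The theorem now follows from the reductions in Section 4. □

The same analysis shows that the obstacle in Theorem 1 is finding a cheap set, rather than certifying that one exists. For a general discussion of such separations, see Feige and Jozeph [3].

**Theorem 3** *Assume that we are given $\Pi$ and an instance of* SCIP *with a $(\Pi,1)$-decomposable cost function. In deterministic polynomial time, we can compute a number between $\mathsf{OPT}$ and $(\Delta_2+6\lceil\sqrt\Pi\,\rceil)\,\mathsf{OPT}$.*

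*Proof* Apply the reductions in Section 4, and compute $\nu:=\min_c\max\{c,v_c\}$ over the values $c$ used in Algorithm 2. If $b\le0$ after the reductions, put $\nu:=0$. As in the preceding proof, $\nu\le\mathsf{OPT}_1$.

Let $U$ be non-empty. By (4), some non-empty set $U\cap I_q$ has at least half the density of $U$. Keeping its $k$ elements of largest $a$-value (all of them, if there are fewer) gives a set of density at least $a(U)/(2k\rho(U))$. Imagine using these sets in the while loop of Algorithm 2. Lemma 9 with $\beta'=2k$ shows that

$$\mathsf{OPT}_1\le(1+5k)\nu\le6k\nu.$$

Hence $\rho(S)+6k\nu$ is a number as required, where $S$ is given by Lemma 1. □

## A Stability of the Ratio (1)

We show that the ratio of [10] survives the perturbation considered in Theorem 1. The proof combines the local ratio principle of Bar-Yehuda and Even [1] with the replacement of a submodular cost by a linear upper bound (see, e.g., [9]). We do not use the reductions of Section 4.

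**Theorem 4** *There is a deterministic polynomial-time algorithm for* SCIP *whose ratio on $(\Pi,\varepsilon)$-decomposable cost functions is at most $(1+\varepsilon)\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$.*

*Proof* Take $S$ and $z$ from Lemma 1. The function $f(X):=\rho(X)-z(X)$ is non-negative and submodular, and $f(S)=0$. For each $j$, find a set $Y_j\ni j$ minimizing $f$, and put $d(j):=f(Y_j)$.

Let $R$ be an optimal solution. For $j\in R\cap I_q$, we have $d(j)\le f(R\cap I_q)$. Thus (4) gives

$$d(R)\le\Pi\sum_qf(R\cap I_q)\le\Pi\big((1+\varepsilon)\mathsf{OPT}-z(R)\big).$$

The minimum knapsack problem has a fully polynomial-time approximation scheme [4]. Hence we can find a set $X$ satisfying constraint $1$ with

$$d(X)\le(1+1/n)\,d(R)\le(1+1/\Pi)\,d(R).$$

The set $Z:=S\cup\bigcup_{j\in X}Y_j$ is feasible, and $f(Z)\le d(X)$. Using Lemma 1 and $0\le z(R)\le\mathsf{OPT}$, we obtain

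$$\begin{aligned}\rho(Z)=z(Z)+f(Z)&\le\Delta_2\,z(R)+(1+\Pi)\big((1+\varepsilon)\mathsf{OPT}-z(R)\big)\\&\le(1+\varepsilon)\max\{\Delta_2,1+\Pi\}\cdot\mathsf{OPT}.\end{aligned}$$

The algorithm of [10] has ratio at most $\Delta_1$ on every instance. We return the cheaper of its output and $Z$. Since $\Delta_1\ge\Delta_2$, this gives the stated ratio. □
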